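\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}

\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\DeclareMathOperator{\signdim}{sign.dim}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title[Signaling dimension and the shape of the bit]
{On the signaling dimension of composites\\ and the shape of the bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a general probabilistic theory, call a system a bit if its signaling
dimension is 2. The no-hypersignaling principle requires $n$ bits together to
have signaling dimension at most $2^n$, as $n$ qubits do by the Frenkel--Weiner
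theorem.

We show that this principle constrains the geometry of a single bit, whatever
the rule for composing systems. We work in finite dimension and assume that every
finite family of product effects summing to 1 is a measurement. If a bit obeys
the principle for all $n$, then its state space is strictly convex, and even
uniformly convex with a universal modulus of power type. Hence it is not a
polytope unless it is classical, and it is an ellipsoid if its symmetries act
transitively on pure states. It follows that the bound $2^n$ can replace the
postulate of no simultaneous encoding in the reconstruction of quantum theory by
Masanes, M\"uller, Augusiak and P\'erez-Garc\'ia. Under their other postulates,
the Frenkel--Weiner theorem thus characterizes qubits.
\end{abstract}

\maketitle

\section{Preliminaries}

We use the framework of Bencze and Frenkel~\cite{BF}; see also \cite{A,F,FW}.
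A \emph{state space} is a convex body $K$ of finite, positive dimension. Its
points are the \emph{states}, and its extreme points are the \emph{pure} states.

\begin{Def}
An \emph{effect} is an affine function $K\to[0,\infty)$. Effects
$e_1,\dots,e_k$ form a \emph{measurement} if $e_1+\dots+e_k=1$. A measurement and
states $p_1,\dots,p_l$ determine the \emph{transition matrix} $(e_i(p_j))_{i,j}$.
\end{Def}

\begin{Def}\cite{A}
The \emph{signaling dimension} $\signdim K$ is the least integer $N$ such that
each transition matrix of $K$ is a convex combination of column-stochastic
matrices having at most $N$ nonzero rows.
\end{Def}

Our lower bounds rest on a Hall-type condition, which corresponds to the easy
direction of \cite[Proposition 2.1]{BF}.

\begin{Rem}\label{hall}
Fix a measurement $(e_1,\dots,e_k)$ on $K$ and finitely many states. Then there
is a random set $X\subseteq\{1,\dots,k\}$, always of size at most $\signdim K$,
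such that
\begin{equation}\label{Hall}
 \Prob(X\cap S\ne\emptyset)\ge\sum_{i\in S}e_i(p)
\end{equation}
for each of these states $p$ and each $S\subseteq\{1,\dots,k\}$. Indeed, write
the transition matrix as the expectation of a random stochastic matrix with at
most $\signdim K$ nonzero rows, and let $X$ be the set of these rows. In any
column, the entries indexed by $S$ add up to at most 1, and they all vanish if
$X$ misses $S$.
\end{Rem}

\begin{Rem}\label{stor}
The \emph{information storability} $r$ of $K$ is the maximum of
$\sum_i\max_Ke_i$ over all measurements. We need three facts about it; see
\cite{MK} and \cite[Theorem 1.2, Proposition 1.3 and its proof]{F}.

(a) We have $2\le r\le\signdim K$.

(b) There is a state $o$ such that $\max_Ke\le r\,e(o)$ for every effect $e$.

(c) We have $r=2$ if and only if $K$ is centrally symmetric, and then $o$ is the
center.
\end{Rem}

\begin{Def}
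A \emph{bit} is a state space of signaling dimension 2.
\end{Def}

\begin{Rem}\label{bits}
Bits are centrally symmetric by Remark~\ref{stor}, but they come in many shapes.
Ellipsoids and centrally symmetric planar bodies are bits
\cite[Theorems 1.5 and 1.2]{F}. So are hypercubes~\cite{BF}, and hence their
affine images, the zonotopes. The Cartesian product of two bits is a bit, because
a measurement on it is a convex combination of measurements on the two factors.
\end{Rem}

For functions $A$ on $K^m$ and $B$ on $K^n$, we write $A\otimes B$ for the
function $(p,q)\mapsto A(p)B(q)$ on $K^{m+n}$. A \emph{product effect} is a
function $e_1\otimes\dots\otimes e_n$, where the $e_i$ are effects on $K$. The
product effects span the space of multiaffine functions on $K^n$.

\begin{Def}\label{composite}
An \emph{$n$-fold composite} of $K$ is a state space $K_n$, together with a map
$\iota:K^n\to K_n$ and a linear map $A\mapsto\widehat A$ from multiaffine
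functions on $K^n$ to affine functions on $K_n$, such that
$\widehat A\circ\iota=A$, $\widehat 1=1$, and $\widehat A$ is an effect whenever
$A$ is a product effect.
\end{Def}

The states $\iota(p)$ are the \emph{product states}. We omit $\iota$ and the hat
from the notation. Definition~\ref{composite} covers the minimal and the maximal
tensor product, everything between them, and also composites that are not locally
tomographic.

The \emph{no-hypersignaling principle} of Dall'Arno, Brandsen, Tosini, Buscemi
and Vedral~\cite{A} says that the signaling dimension of a composite system is at
most the product of the signaling dimensions of its parts. We ask which bits can
occur in a theory that obeys it.

\begin{Def}
A bit $K$ is \emph{admissible} if, for each $n$, at least one $n$-fold composite
of $K$ has signaling dimension at most $2^n$.
\end{Def}

By the theorem of Frenkel and Weiner~\cite{FW}, the set of density matrices of
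size $2^n$ has signaling dimension $2^n$. Using diagonal, real and complex
density matrices, we see that the balls of dimension 1, 2 and 3 are admissible.

The square is not. To see this, we turn the classical process without causal
order found by Baumeler, Feix and Wolf~\cite{BFW} into a measurement. For the
link between such processes and product measurements, cf.~\cite{KB}.

\begin{Pro}\label{square}
Every threefold composite of the square has signaling dimension at least $11$.
\end{Pro}

\begin{proof}
Identify the vertices of the square with the maps $\varphi:\F_2\to\F_2$, so that
for $a,x\in\F_2$ the indicator of $\varphi(x)=a$ extends to an effect $e_{a|x}$.
For $a\in\F_2^3$ and $c\in\F_2$, put
\[
 E_{a,c}=\tfrac12\,e_{a_1|a_3+c}\otimes e_{a_2|a_1+c}\otimes e_{a_3|a_2+c}.
\]
For any three vertices $\varphi_i$, the cyclic system $a_i=\varphi_i(a_{i-1}+c)$
has exactly two solutions $(a,c)$. There is one for each $c$ if some $\varphi_i$
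is constant, and there are two for a single value of $c$ otherwise. Hence the 16
effects $E_{a,c}$ form a measurement.

Join two outcomes in $\F_2^4$ if their difference is one of
\[
 (111,0),\quad(000,1),\quad(100,1),\quad(010,1),\quad(001,1).
\]
Joined outcomes never have factors $e_{0|x}$ and $e_{1|x}$ in the same position,
so some product state gives probability $1/2$ to both. By~\eqref{Hall}, the
complement of $X$ is almost surely an independent set.

This graph is the Clebsch graph, and its independent sets have size at most 5.
Indeed, the five generators span $\F_2^4$ and sum to zero. So the nonzero
non-neighbors of $0$ are the ten sums of two generators, and disjoint pairs give
adjacent sums. At most four pairs in a five-element set can pairwise intersect.
Thus $|X|\ge16-5$.
\end{proof}

\section{Bounding the signaling dimension of composites}

Hypersignaling was discovered in~\cite{A}, in a composite of two squares that has
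entangled effects. Its signaling dimension is exactly 5 by~\cite{ATB}. The
Popescu--Rohrlich composite of two squares has no entangled effects and does not
hypersignal~\cite{A}. These results present no-hypersignaling as a condition on
the composition rule. Proposition~\ref{square} shows that it can also rule out
the single system. Our main theorem does this for every bit with a flat spot,
however small.

\begin{Th}\label{main}
Let $K$ be the unit ball of a finite-dimensional normed space. Then at least one
of the following holds.

\textup{(a)} For all $x,y\in K$,
\begin{equation}\label{modulus}
 \left\|\frac{x+y}2\right\|\le1-\frac14\left(\frac{\|x-y\|}4\right)^{625}.
\end{equation}

\textup{(b)} There is a $c=c(K)>0$ such that, for all large $n$, every $n$-fold
composite of $K$ has signaling dimension at least $(1+c)2^n$.

In particular, every admissible bit satisfies~\eqref{modulus} and is strictly
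convex.
\end{Th}

Strict convexity of the bit is a key step in reconstructions of quantum theory.
In~\cite{MMAP} it is supplied by a separate postulate, to which we return in
Section~\ref{qubit}. Single systems have also been constrained by principles
about measurement disturbance~\cite{PW}, and about protocols in which the
receiver has an input~\cite{CHHH}. Signaling dimension involves neither. We are
not aware of an earlier derivation of geometric properties of the bit from
no-hypersignaling.

For the rest of this section, $K$ is a state space, and $r$ and $o$ are fixed as
in Remark~\ref{stor}.

\begin{Def}
An effect $e$ is \emph{sharp} if $\max_Ke=1$ and $e(o)=1/r$. A \emph{sharp
product} is a tensor product of sharp effects. For multiaffine functions $A,B$ on
$K^n$, we write $A\preceq B$ if $B-A$ is a nonnegative linear combination of sharp
products.
\end{Def}

A sharp product on $K^n$ has maximum 1 and takes the value $r^{-n}$ at
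$(o,\dots,o)$. The relation $\preceq$ is transitive and respects sums. Moreover,
\begin{equation}\label{order}
 0\preceq A\preceq A',\quad 0\preceq B\preceq B'
 \quad\Longrightarrow\quad A\otimes B\preceq A'\otimes B',
\end{equation}
because the difference is $(A'-A)\otimes B'+A\otimes(B'-B)$.

\begin{Def}
The \emph{uncertainty} of two sharp products $A,B$ on $K^n$ is
\[
 U(A,B)=\min_{p\in K^n}\bigl[(1-A(p))+(1-B(p))\bigr]\in[0,1].
\]
\end{Def}

This is a fine-grained uncertainty in the sense of Oppenheim and Wehner~\cite{OW}.
In quantum theory, sharp effects are given by unit vectors $\phi,\psi$, and the
uncertainty is $1-|\langle\phi,\psi\rangle|$. We always have $U(A,A)=0$. Since
$1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$, we also have
\begin{equation}\label{subadd}
 U(A\otimes A',B\otimes B')\le U(A,B)+U(A',B').
\end{equation}

The idea of the lower bound is as follows. A measurement made of multiples of
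sharp products already needs $r^n$ symbols, so a simulation with $r^n$ symbols
has nothing to spare. Two outcomes with zero uncertainty then cannot both belong
to $X$. We arrange five outcomes in a pentagon of pairs with small uncertainty,
with total weight close to $5/2$, although an independent set in a pentagon has
only two elements. This is the gap behind the odd cycle inequalities~\cite{P} and
the contextuality test of~\cite{KCBS}.

\begin{Pro}\label{pentagon}
Let $A,F,G$ be sharp products on $K^m$, and let $\eta,\delta\ge0$ satisfy
\[
 F\preceq1,\qquad A+G\preceq1+\eta,\qquad U(A,F)\le\delta,\qquad U(F,G)\le\delta.
\]
Let $h_1,\dots,h_s$ be $s\ge1$ sharp effects with $h_1+\dots+h_s\preceq1$. Then,
for $n\ge5m$, every $n$-fold composite $K_n$ of $K$ has
\[
 \signdim K_n\ge r^n+\gamma s^{n-5m},\qquad\text{where}\quad
 \gamma=\frac{5(1-4\delta)}{2(1+\eta)^2}-2.
\]
\end{Pro}

\begin{proof}
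Divide $5m$ coordinates into five blocks of length $m$, indexed by $\Z_5$, and put
\begin{align*}
 E_0&=A\otimes F\otimes G\otimes F\otimes F,\\
 E_1&=F\otimes A\otimes F\otimes G\otimes F,\\
 E_2&=F\otimes F\otimes A\otimes F\otimes G,\\
 E_3&=G\otimes F\otimes F\otimes A\otimes F,\\
 E_4&=F\otimes G\otimes F\otimes F\otimes A.
\end{align*}
Thus $E_j$ has $A$ on block $j$ and $G$ on block $j+2$. Comparing consecutive
rows and using~\eqref{subadd}, we get
\begin{equation}\label{edge}
 U(E_j,E_{j+1})\le4\delta\qquad(j\in\Z_5).
\end{equation}

We claim that
\begin{equation}\label{fits}
 \lambda\sum_{j\in\Z_5}E_j\preceq1,\qquad\text{where}\quad
 \lambda=\frac1{2(1+\eta)^2}.
\end{equation}
Put $Z_1=A/(1+\eta)$, $Z_2=G/(1+\eta)$ and $Z_3=1-Z_1-Z_2$, so that all
$Z_i\succeq0$. Expand $1=(Z_1+Z_2+Z_3)^{\otimes5}$ into terms indexed by the words
$z\in\{1,2,3\}^{\Z_5}$. Replacing each $F$ in $E_j$ by $1$ and
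using~\eqref{order}, we see that $E_j/(1+\eta)^2$ is $\preceq$ the sum of the
terms with $z_j=1$ and $z_{j+2}=2$. For a fixed word, the pairs $\{j,j+2\}$ with
this property are disjoint, so there are at most two of them. This
proves~\eqref{fits}.

Let $N=s^{n-5m}$, and let $H_1,\dots,H_N$ be the terms in the expansion of
$(h_1+\dots+h_s)^{\otimes(n-5m)}$. By \eqref{order} and~\eqref{fits}, we can write
\begin{equation}\label{meas}
 1=\sum_{t=1}^N\sum_{j\in\Z_5}\lambda\,E_j\otimes H_t+\sum_k\mu_kR_k
\end{equation}
with finitely many sharp products $R_k$ and numbers $\mu_k\ge0$. The summands form
a measurement on $K_n$, whose outcomes we label by $(j,t)$ and by $k$. Evaluating
at $(o,\dots,o)$ gives
\begin{equation}\label{total}
 5\lambda N+\sum_k\mu_k=r^n.
\end{equation}

For each $k$, choose a product state where $R_k=1$. For each $(j,t)$,
use~\eqref{edge} to choose a product state where
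$(E_j+E_{j+1})\otimes H_t\ge2-4\delta$. Let $X$ be the random set that
Remark~\ref{hall} provides for $K_n$, the measurement~\eqref{meas} and these
states. Put $X_t=\{j\in\Z_5:(j,t)\in X\}$. Then
\[
 \Prob(k\in X)\ge\mu_k,\qquad
 \Prob\bigl(X_t\cap\{j,j+1\}\ne\emptyset\bigr)\ge\lambda(2-4\delta).
\]
A set $Y\subseteq\Z_5$ meets at most $\min\{2|Y|,5\}\le|Y|+2$ of the five pairs
$\{j,j+1\}$. Therefore
\[
 \E|X_t|\ge5\lambda(2-4\delta)-2=5\lambda+\gamma.
\]
Summing over all outcomes and using~\eqref{total}, we obtain
\[
 \signdim K_n\ge\E|X|\ge(5\lambda+\gamma)N+\sum_k\mu_k=r^n+\gamma N.\qedhere
\]
\end{proof}

\subsection{An uncertainty principle}
The first application needs only five copies and is not limited to bits. A
measurement is \emph{perfect} if each of its effects takes the value 1 at some
state.

\begin{Th}\label{uncertainty}
Let $q=\signdim K$, and let $(e_1,\dots,e_q)$ and $(f_1,\dots,f_q)$ be perfect
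measurements on $K$. If some fivefold composite of $K$ has signaling dimension at
most $q^5$, then for each $k$ there is at most one $i$ with $U(e_i,f_k)<1/20$.
\end{Th}

\begin{proof}
A perfect measurement with $q$ outcomes shows that $r\ge q$, so $r=q$. The numbers
$e_i(o)$ are at least $1/q$ and sum to 1, so all $e_i$ are sharp. The same holds
for the $f_k$. Hence $f_k\preceq1$, and $e_i+e_j\preceq1$ for $i\ne j$. Suppose
that $U(e_i,f_k)$ and $U(e_j,f_k)$ are both less than $1/20$. Apply
Proposition~\ref{pentagon} with $m=s=1$, $A=h_1=e_i$, $F=f_k$, $G=e_j$, $\eta=0$
and some $\delta<1/20$. Then $\gamma>0$, a contradiction.
\end{proof}

\subsection{A triangle inequality}
Near a small flat spot, the relevant effects $e$ and $g$ are almost equal, so
$e+g$ is far from being bounded by 1. We pass to tensor powers to make them
almost exclusive. In this subsection we assume that
\begin{equation}\label{generate}
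 \text{every effect on $K$ is a nonnegative combination of sharp effects.}
\end{equation}
Then $\preceq$ agrees with $\le$ for affine functions on $K$.

Condition~\eqref{generate} holds for density matrices and for Cartesian powers of
a simplex. It also holds for every centrally symmetric $K$. Indeed, put the origin
at the center and let $\|\cdot\|_*$ be the dual norm. The sharp effects are
\begin{equation}\label{eu}
 e_u=(1+u)/2,\qquad\|u\|_*=1.
\end{equation}
Any effect has the form $\beta+\alpha u=(\beta+\alpha)e_u+(\beta-\alpha)e_{-u}$
with $0\le\alpha\le\beta$.

\begin{Pro}\label{amplify}
Assume~\eqref{generate}. For all sharp effects $e,g$ and all $m\ge1$,
\[
 e^{\otimes m}+g^{\otimes m}\preceq1+\bigl(1-U(e,g)/2\bigr)^m.
\]
\end{Pro}

\begin{proof}
Let $I\subseteq\{1,\dots,m\}$. Let $A_I$ be the product with factors $e$ in the
positions from $I$ and factors $1$ elsewhere. Let $G_I$ be the product with
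factors $1$ in the positions from $I$ and factors $g$ elsewhere.
By~\eqref{order}, we have $e^{\otimes m}\preceq A_I\preceq1$ and
$g^{\otimes m}\preceq G_I\preceq1$. The functions $A_I$ and $G_I$ depend on
disjoint sets of coordinates, so~\eqref{order} also gives
$(1-A_I)(1-G_I)\succeq0$. Hence
\[
 e^{\otimes m}+g^{\otimes m}\preceq A_I+G_I\preceq1+A_IG_I.
\]
The average of $A_IG_I$ over all $2^m$ sets $I$ is $((e+g)/2)^{\otimes m}$. Since
$0\le(e+g)/2\le1-U(e,g)/2$, the claim follows from~\eqref{order}.
\end{proof}

\begin{Th}\label{triangle}
Assume~\eqref{generate}, and let $e,f,g$ be sharp effects with
\begin{equation}\label{fail}
 U(e,g)>300\max\{U(e,f),U(f,g)\}.
\end{equation}
Put $m=\lceil8/U(e,g)\rceil$. Then, for $n\ge5m$, every $n$-fold composite $K_n$
of $K$ has $\signdim K_n>r^n$. If $K$ is centrally symmetric, then
\[
 \signdim K_n\ge2^n+\tfrac1{10}\,2^{n-5m}.
\]
\end{Th}

\begin{proof}
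Put $A=e^{\otimes m}$, $F=f^{\otimes m}$ and $G=g^{\otimes m}$. Then $F\preceq1$.
Since
\[
 \bigl(1-U(e,g)/2\bigr)^m\le\exp(-4)<0.02,
\]
Proposition~\ref{amplify} gives $A+G\preceq1.02$. As $U(e,g)\le1$, we have
$m\le9/U(e,g)$. By \eqref{subadd} and~\eqref{fail}, both $U(A,F)$ and $U(F,G)$ are
at most $9/300=0.03$. So Proposition~\ref{pentagon} applies, with
\[
 \gamma=\frac{5\cdot0.88}{2\cdot1.02^2}-2>\frac1{10}.
\]
In general we take $s=1$ and $h_1=f$. In the centrally symmetric case we take
$s=2$, $h_1=f$ and $h_2=1-f$.
\end{proof}

Thus, if $K$ satisfies~\eqref{generate} and $\signdim K=r$, then no-hypersignaling
forces the uncertainty to obey the triangle inequality up to a universal factor.
In particular, the relation $U(e,f)=0$, which says that $e$ and $f$ can be certain
simultaneously, must be transitive.

\subsection{Uniform convexity}
It remains to translate the triangle inequality into geometry. We show that it
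makes the dual norm uniformly smooth, and then use the standard duality between
smoothness and convexity.

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that (b) fails. By Theorem~\ref{triangle}, no three sharp effects
satisfy~\eqref{fail}. For linear functionals $a$ and $b$, put
\begin{align*}
 \Delta(a,b)&=\|a\|_*+\|b\|_*-\|a+b\|_*\\
 &=\min_{p\in K}\bigl[(\|a\|_*-a(p))+(\|b\|_*-b(p))\bigr].
\end{align*}
If $u$ and $v$ have norm 1, then $\Delta(u,v)=2U(e_u,e_v)$ by~\eqref{eu}. Both
terms in the minimum are nonnegative, so
\[
 \tfrac12\Delta(u,v)\le\Delta(\alpha u,\beta v)\le\tfrac32\Delta(u,v)
 \qquad\bigl(\tfrac12\le\alpha,\beta\le\tfrac32\bigr).
\]
Consequently, any functionals $a,b,c$ with norms in $[1/2,3/2]$ satisfy
\begin{equation}\label{quasi}
 \Delta(a,c)\le900\bigl(\Delta(a,b)+\Delta(b,c)\bigr).
\end{equation}

Let $x\ne y$ be points of $K$. Choose $u$ and $w$ of norm 1 with
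$u(x+y)=\|x+y\|$ and $w(x-y)=\|x-y\|$. Put
\[
 \rho(t)=\frac{\|u+tw\|_*+\|u-tw\|_*}2-1.
\]
For $0<t\le1/2$, apply~\eqref{quasi} to $a=u+tw$, $b=u$ and $c=u-tw$. Here
\[
 \Delta(a,c)=2\rho(t),\qquad\Delta(a,b)+\Delta(b,c)=2\rho(t)-4\rho(t/2),
\]
so we get $2\rho(t/2)\le(1-1/900)\rho(t)$. Since $\rho(1/2)\le1/2$, induction
gives
\[
 \rho(t)\le t\exp(-k/900)\qquad\text{for }t=2^{-k-1},\quad k=0,1,2,\dots
\]
Put $\varepsilon=\|x-y\|/4\le1/2$, and take $k=\lceil900\ln(1/\varepsilon)\rceil$.
Then $\rho(t)\le t\varepsilon$. Also $t\ge\varepsilon^{624}/4$, because
$900\ln2<624$. Finally,
\[
 \|x+y\|+4t\varepsilon=(u+tw)(x)+(u-tw)(y)\le2+2\rho(t)\le2+2t\varepsilon.
\]
Hence $\|(x+y)/2\|\le1-t\varepsilon\le1-\varepsilon^{625}/4$, which
is~\eqref{modulus}. The last assertion of the theorem follows because bits are
centrally symmetric.
\end{proof}

\begin{Rem}\label{restricted}
(a) The proofs use only product states and measurements made of product effects.
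So they also apply to theories that restrict the measurements on $K_n$, provided
that every finite family of product effects summing to 1 remains allowed.

(b) Some assumption of this kind is needed. Suppose that the only states are
mixtures of product states, and that the receiver can only measure the $n$ bits
one after another, once each, possibly adaptively. In a classical simulation of one
such measurement, the sender selects the outcome, and so knows which measurement
comes next. Thus $n$ classical bits suffice, whatever the shape of the bit.
\end{Rem}

\section{Recovering the qubit}\label{qubit}

\begin{Cor}\label{ball}
Let $K$ be an admissible bit.

\textup{(a)} If $K$ has finitely many pure states, then it is a segment, that is,
the classical bit.

\textup{(b)} If the affine symmetries of $K$ act transitively on its pure states,
then $K$ is an ellipsoid.
\end{Cor}

\begin{proof}
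By Theorem~\ref{main}, every boundary point of $K$ is pure. This gives (a). For
(b) we use a standard argument, as in~\cite{MMAP}. The symmetry group is compact
and fixes the center, so it preserves an inner product. The boundary of $K$ is a
single orbit, so it lies on a sphere.
\end{proof}

Admissibility cannot be omitted from (b). By Remark~\ref{bits}, the product of two
disks is a bit, and even a connected group acts transitively on its pure states.

Masanes, M\"uller, Augusiak and P\'erez-Garc\'ia~\cite{MMAP} consider the following
postulates for a general probabilistic theory.

\begin{enumerate}
\item[(P1)] \emph{Continuous reversibility.} In every system, any pure state can be
taken to any other by a time-continuous reversible transformation.
\item[(P2)] \emph{Tomographic locality.} The state of a composite system is
determined by the joint statistics of measurements on its parts.
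\item[(P3)] \emph{Existence of an information unit.} There is a system, the
\emph{gbit}, such that the state of any system can be reversibly encoded in
sufficiently many gbits. Its state space $K$ is finite-dimensional, all affine
functions $K\to[0,1]$ are observable, and two gbits admit a time-continuous
reversible transformation that is not a product.
\item[(P4)] \emph{No simultaneous encoding.} A gbit that encodes a classical bit
perfectly encodes nothing else. That is, if an affine function $K\to[0,1]$ takes
both values 0 and 1, then it takes each of them at only one state.
\end{enumerate}

Their theorem states that, under (P1)--(P4), gbits are qubits: for each $n$, a
system of $n$ gbits has the state space and the unitary dynamics of $n$ qubits.
Together with Theorem~\ref{main}, this yields a converse to the Frenkel--Weiner
theorem.

\begin{Cor}\label{converse}
Consider a theory that satisfies \textup{(P1)--(P3)} and in which, for each
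$n\ge1$, every finite family of product effects on $n$ gbits summing to $1$ is a
measurement. Then the following are equivalent.

\textup{(a)} For each $n\ge1$, a system of $n$ gbits has signaling dimension at
most $2^n$.

\textup{(b)} Gbits are qubits, in the sense just stated.
\end{Cor}

\begin{proof}
That (b) implies (a) is the theorem of~\cite{FW}. Assume (a). The case $n=1$ shows
that $K$ is a bit. By Theorem~\ref{main} and Remark~\ref{restricted}(a), it is
strictly convex. So a nonconstant affine function on $K$ has a unique maximum point
and a unique minimum point. This gives (P4), and (b) follows from~\cite{MMAP}.
\end{proof}

\begin{Rem}
Our conditions for admissibility are necessary, and we do not claim that they are
sufficient. Strict convexity alone is not enough: for finite $p>625$, the unit ball
of the plane with the $\ell_p$ norm is a strictly convex bit that
violates~\eqref{modulus}. We have not optimized the constants. We do not know
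whether some admissible bit fails to be an ellipsoid, or whether any ball of
dimension at least 4 is admissible. In Corollary~\ref{converse}, these cases are
excluded by (P1)--(P3).
\end{Rem}

\section*{Acknowledgments and AI declaration}
This note was prompted by~\cite{BF}. Apart from the cited results, its theorems,
proofs and text were produced by an AI system.

\end{document}
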